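# A Doubly Logarithmic Law for Individually-Private Computation over a Fixed Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-server Individually-Private Computation (IPC). A server stores $K$ messages. A user, who holds $M$ of them or one linear combination of those $M$, wants an $\mathbb F_q$-linear combination of $D$ others. The query must not reveal whether any given message takes part in the computation. We ask whether the download cost stays bounded when the computation involves a constant fraction of the database, and we show that it does not.

Let $K\ge 2(M+D)$ and fix the prime $q$. For $M=0$, the optimal download cost is $K/D+\log_q\log d+O(\log\log\log d)$ messages, where $d=D/\gcd(K,D)$. For $M\ge1$, with either type of side information, the cost is at most $\Lambda+O(\log\Lambda)$, where $\Lambda=K/(M+D)+\log_q\log(2+D/M)$. This is tight up to $O(\log\Lambda)$ for all but an $O((M/D)^{3/20})$ fraction of the values of $K$. For $q\ge2\lceil\log K\rceil$, the excess over $K/(M+D)$ falls to at most $2^{O(\log^*K)}$, yet no choice of fields makes it bounded. The converses apply to nonlinear protocols. They show that the previously stated capacity $\lceil K/(M+D)\rceil^{-1}$ is not achievable in general.

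## I. Introduction

In private computation, a user downloads a linear combination of remotely stored messages while concealing some features of that combination. Sun and Jafar [2] required the whole combination to be hidden. Heidarzadeh and Sprintson [1] proposed hiding only, for each message separately, whether it is used. They allowed the user either uncoded side information (IPC-SI) or coded side information (IPC-CSI). These settings extend private information retrieval with side information [3] and its individually-private version [4].

When $M+D$ divides $K$, an optimal protocol splits the database into blocks of size $M+D$ and downloads one combination per block. Our subject is the *overhead* in the remaining cases, by which we mean the download cost in excess of $K/(M+D)$.

The converse in [1] shows that at least $\lceil K/(M+D)\rceil$ messages must be downloaded. Theorems 1 and 2 of [1] state that this many always suffice, so that the overhead would be less than one. However, the protocol there uses a probability $\beta$ that is negative or undefined whenever
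$$D>M+r,\qquad r\triangleq K-\Big(\Big\lceil \tfrac K{M+D}\Big\rceil-1\Big)(M+D).$$
In this range, the formula for $\beta$ contains the factor $(M+r-D)/(M+D+r)$.

For $M=0$, Heidarzadeh, Esmati, and Sprintson [5] later achieved the cost
$$\lfloor K/D\rfloor+(K\bmod D)/\gcd(K,D)$$
over large fields. This is optimal when $K\bmod D$ is zero or divides $D$, but its overhead can be linear in $D$. The other cases are listed as open in [6]. For $M\ge1$, [5] quotes the formula of [1]. We know of no earlier converse that exceeds $\lceil K/(M+D)\rceil$.

The problem is related to the minimum rank of regular zero-one matrices [7]. In particular, Jørgensen [8] showed that such matrices have only finitely many possible densities for each real rank. Here the rank is taken over a finite field, and only the positions of the nonzero entries are constrained.

### A. Main Contributions

Assume $K\ge2(M+D)$. For a fixed field and $M=0$, we determine the overhead for all such $K,D$, including its leading constant. It is doubly logarithmic in the denominator of $K/D$.

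With side information, the same upper bound holds with $D/M$ in place of the denominator. A matching converse gives the asymptotic capacity of both settings, except when $K/D$ is very close to a fraction with small denominator. Over large fields, we reduce the overhead to $2^{O(\log^*K)}$ and prove that it remains unbounded.

The fixed-field converse shows that a protocol with small overhead can treat the messages in only a few distinct ways, and then bounds a determinant. The achievability scheme corrects a nearly private query using a chain of message sets whose sizes double. Forced geometric growth along a long chain also underlies lower bounds on the weights of threshold functions [9]. The large-field converse borrows the decomposition of a measure into atoms from stability theory [10].

## II. Problem Formulation

We use the model of [1]. Random variables are in bold, logarithms are binary unless a base is shown, and $\log^*$ is the iterated logarithm.

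Let $q$ be a prime, and let $\ell,D\ge1$, $M\ge0$, and $K\ge M+D$. The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform over $\mathbb F_{q^\ell}$, each with entropy $L=\ell\log q$.

The *demand* is $Z=\sum_{i\in W}v_iX_i$. The *side information* is $X_S$ in the IPC-SI setting and $Y=\sum_{i\in S}u_iX_i$ in the IPC-CSI setting. Here $W$ and $S$ are disjoint sets of sizes $D$ and $M$, and the coefficients are nonzero elements of $\mathbb F_q$. The sets and coefficients are jointly uniform and independent of the messages.

The query $\mathbf Q$ is a randomized function of these sets and coefficients. The answer $\mathbf A$ is a function of $\mathbf Q$ and the messages. A protocol must meet two conditions.

* *Recoverability:* the user can determine $Z$ from the query, the answer, the side information, and their sets and coefficients.
* *Individual privacy:* $\Pr(i\in\mathbf W\mid\mathbf Q=Q)=D/K$ for every index $i$ and every query $Q$.

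The *download cost* of a protocol is $H(\mathbf A)/L$. We write $\Delta_q(K,M,D)$ for its infimum, so that the *capacity* is $1/\Delta_q(K,M,D)$. Every statement about $\Delta_q$ below holds in both settings and for every $\ell$. Constants in $O_q(\cdot)$ depend only on $q$, and those in $O(\cdot)$ are absolute. We put
$$\lambda(x)\triangleq\log_q\log(x+2).$$

## III. Main Results

Sections III-A and III-B treat fixed fields and large fields, respectively. All the converses start from one necessary condition.

Consider a matrix with positive weights on its rows and columns. We call it *$\eta$-regular* if the support of every row, and of every column, has total weight in $[1-\eta,1+\eta]$. Its *mass* is the sum of the row weights.

**Lemma 1 (A Necessary Condition for Individual Privacy).** *Given an IPC-SI protocol, let $k=\lfloor H(\mathbf A)/L\rfloor$ and $\eta=2\frac KD\sqrt{(k+1)M/D}$. If $\eta<1$, there is an $\eta$-regular matrix over $\mathbb F_q$ with mass $K/D$ and rank at most $k$.*

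For $M=0$, the condition can be expressed through linear codes, as in [5], [6]. The *profile* of a random vector $\mathbf c$ is the function $j\mapsto\Pr(\mathbf c_j\ne0)$. A linear code *realizes* a profile if some random codeword of constant Hamming weight has that profile.

A *$(K,D)$-code* is a code of length $K$ over $\mathbb F_q$ that realizes the constant $D/K$. Let $\kappa(K,D)$ be the least dimension of such a code. The proofs of Lemmas 1 and 9 show that $\Delta_q(K,0,D)=\kappa(K,D)$.

### A. Fixed Fields

**Theorem 1.** *For $M=0$, $K\ge2D$, and $d=D/\gcd(K,D)$,*
$$\Delta_q(K,0,D)=\frac KD+\lambda(d)+O_q\big(\log(2+\lambda(d))\big).$$

**Theorem 2.** *For $M\ge1$ and $K\ge2(M+D)$, let $R=D/M$ and $\Lambda=\frac K{M+D}+\lambda(R)$. Then*
$$\Delta_q(K,M,D)\le\Lambda+O_q\big(\log(2+\lambda(R))\big).$$
*If, in addition,*
$$\Big|\frac KD-\frac ab\Big|>R^{-1/4}\quad\text{for all integers }a,b\text{ with }1\le b\le R^{1/20},\tag{1}$$
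*then $\Delta_q(K,M,D)\ge\Lambda-O_q(\log\Lambda)$.*

The converses are proved in Section IV-A. The upper bounds are achieved by a scalar-linear protocol, which we call *Ladder-and-Code* (Section IV-B).

**Remark 1.** For large $R$, condition (1) holds for most $K$. Among any $D$ consecutive values of $K$, only $O(R^{1/10})$ fractions are relevant, and each excludes $O(DR^{-1/4})$ values. The excluded proportion is therefore $O(R^{-3/20})$. Some exclusion is necessary, since the overhead is zero when $M+D$ divides $K$.

**Remark 2.** Under (1), the capacities of IPC-SI and IPC-CSI are both $(1+o(1))/\Lambda$ as $\Lambda\to\infty$ with $q$ fixed. In this asymptotic sense, the conclusion of [1] that coded side information is as useful as uncoded side information remains true.

**Remark 3.** Theorem 1 cannot extend to all $D$ close to $K$. For $q=2$, adjoining the all-ones vector turns a $(K,D)$-code into a $(K,K-D)$-code. Hence $\kappa(K,D)\ge K/(K-D)-1$.

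### B. Large Fields

**Theorem 3.** *(i) If $K\ge2(M+D)$ and $q\ge2\lceil\log K\rceil$, then*
$$\Delta_q(K,M,D)\le\frac K{M+D}+2^{O(\log^*K)}.$$
*(ii) Along any sequence of parameters for which $M/D\to0$ and $K/D$ converges to an irrational number, $\Delta_q(K,M,D)\to\infty$. Here $q$ and $\ell$ may vary arbitrarily along the sequence.*

**Remark 4.** In [5], capacity is defined as a supremum over fields. For a single linear combination and $K\ge2D$, part (i) narrows the worst-case gap between the bounds on the download cost from linear in $D$ to $2^{O(\log^*K)}$. Part (ii) shows that the converse of [5] is not tight up to any additive constant. We do not determine the exact growth rate of the overhead over large fields.

## IV. Proofs of Theorems 1–3

A user who knows $X_S$ can compute $Y$. We therefore prove the converses for IPC-SI and the achievability for IPC-CSI.

### A. Converse

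*Proof of Lemma 1:* Condition on a query $Q$ with $H(\mathbf A\mid\mathbf Q=Q)\le H(\mathbf A)$. The messages remain independent and uniform. Identify each demand with its coefficient vector $z\in\mathbb F_q^K$, and call $z$ *possible* if it has positive conditional probability. For each possible $z$, there is an $M$-set $S(z)$ such that $\mathbf A$ and $\mathbf X_{S(z)}$ determine $\langle z,\mathbf X\rangle$.

Choose possible vectors $z_1,z_2,\dots$ for as long as we can, each at Hamming distance more than $(k+1)M$ from the span of its predecessors. Every nontrivial combination of them has Hamming weight more than $(k+1)M$. If we reached $z_{k+1}$, these vectors would remain independent after deleting the coordinates in $T=\bigcup_{i\le k+1}S(z_i)$. This would give
$$H(\mathbf A\mid\mathbf Q=Q)\ge H\big(\langle z_1,\mathbf X\rangle,\dots,\langle z_{k+1},\mathbf X\rangle\mid\mathbf X_T\big)=(k+1)L,$$
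a contradiction. Thus every possible vector is within distance $\varepsilon D$ of a code of dimension at most $k$, where $\varepsilon=(k+1)M/D$.

Let $\mathbf c$ be a codeword nearest to the random demand, and let $\tau=K/D$. Form the matrix whose rows are the values of $\mathbf c$. Give row $c$ the weight $\tau\Pr(\mathbf c=c)$, and give each column the weight $1/D$.

Every row support has weight within $\varepsilon$ of $1$. The support of column $j$ has weight $w_j=\tau\Pr(\mathbf c_j\ne0)$, and privacy gives
$$\frac1D\sum_j|w_j-1|=\frac\tau D\sum_j\big|\Pr(\mathbf c_j\ne0)-\Pr(j\in\mathbf W)\big|\le\tau\varepsilon .$$
Delete the columns with $|w_j-1|>\sqrt\varepsilon$. Their total weight is at most $\tau\sqrt\varepsilon$. Since $\varepsilon+\tau\sqrt\varepsilon\le\eta$, the remaining matrix is $\eta$-regular. ∎

In the rest of this subsection, $y$ denotes row weights and $x$ denotes column weights.

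**Lemma 2.** *Suppose that an $\eta$-regular matrix of mass $\tau$, with $\eta<1$, has at most $n$ distinct column supports. Then there is a fraction $a/b$ with $1\le b\le n^n$ and $|\tau-a/b|\le\eta(\tau+3n^{n+2})$.*

*Proof:* Let $\Omega$ be the real zero-one matrix recording the nonzero entries. Let $B=\Omega[I,J]$ be a largest nonsingular submatrix. Its order is at most $n$, and $\Omega=\Omega[\cdot,J]\,B^{-1}\Omega[I,\cdot]$. Hence
$$y^{\mathsf T}\Omega x=(y^{\mathsf T}\Omega)_J\,B^{-1}(\Omega x)_I .$$
The left side is within $\eta\tau$ of $\tau$. All minors of $B$ are integers of absolute value at most $n^n$. The right side is therefore within $3\eta n^{n+2}$ of $\mathbf 1^{\mathsf T}B^{-1}\mathbf 1$, which is a fraction with denominator $|\det B|$. ∎

A matrix of rank $k$ has at most $q^k$ distinct columns. The next lemma lowers the exponent to about $k-\tau$.

**Lemma 3.** *Consider a matrix of rank $k$ over $\mathbb F_q$ with no zero row. Suppose that its row weights sum to $\tau$ and that every column support has weight at most $1$. Let $\mathcal H$ be an independent set of rows, and let $t=\max\{0,\lfloor\tau\rfloor-|\mathcal H|\}$. Then at most*
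$$3(1+qt)^2q^{k-\lfloor\tau\rfloor}$$
*vectors of the column space vanish on $\mathcal H$ and have support of weight at most $2$.*

*Proof:* Any set $T$ of rows is covered by the supports of $\operatorname{rank}(T)$ columns. Thus $y(T)\le\operatorname{rank}(T)$.

Edmonds' theorem [11] states that, in any matroid, a nonnegative vector satisfying all these rank inequalities is a convex combination of indicators of independent sets. Apply it to $(\lfloor\tau\rfloor/\tau)y$ in the row matroid truncated at rank $\lfloor\tau\rfloor$. We obtain a random independent set of exactly $\lfloor\tau\rfloor$ rows that contains each row $c$ with probability at most $y_c$. Choose a $t$-subset $\mathbf I$ of it, disjoint from $\mathcal H$, such that $\mathcal H\cup\mathbf I$ is independent.

A vector being counted has, in expectation, at most two nonzero entries on $\mathbf I$. It therefore has at most two with probability at least $1/3$. For each fixed $I$, there are at most $(1+qt)^2$ such restrictions to $I$. Each extends to $q^{k-|\mathcal H|-t}\le q^{k-\lfloor\tau\rfloor}$ vectors of the column space vanishing on $\mathcal H$. Averaging over $\mathbf I$ proves the bound. ∎

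For exactly regular matrices, we can also remove the dependence on $\tau$ that enters through $t$.

**Lemma 4.** *Suppose that a $0$-regular matrix over $\mathbb F_q$ has mass $\tau$ and rank $\tau+e$. Then $e\ge0$, and the denominator of $\tau$ is at most $n^n$, where*
$$n=3(16e+5)(1+8qe)^2q^{e+1}.$$

*Proof:* Merge proportional rows, adding their weights, and do the same for columns. All weights are at most $1$, and the column weights also sum to $\tau$. Call a row or column *heavy* if its weight exceeds $1/2$, and *light* otherwise.

First, we bound the total weight of the light rows. Order the rows by independent exponential clocks with rates $y_c$. The rank equals the number of rows that lie outside the span of their predecessors. Fix a row $c$ and a column $j$ in its support. Let $T_j$ be the support of column $j$. The row $c$ lies outside the span of its predecessors on each of the following events.

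* The row $c$ comes first in $T_j$. This has probability $y_c$.
* For $c'\in T_j\setminus\{c\}$, fix a column $j'$ such that the minor on rows $c,c'$ and columns $j,j'$ is nonzero. The event is that $c'$ comes first and $c$ second in $T_j\cup T_{j'}$. This set has weight at most $2$, so the probability is at least $y_cy_{c'}/4$.

These events are disjoint, because they specify different first rows of $T_j$. Summing over $c$ gives
$$e\ge\tfrac14\sum_cy_c(1-y_c).$$
Thus the light rows have total weight at most $8e$. By symmetry, so do the light columns.

Next, let $\mathcal H$ be the set of heavy rows. Their supports are pairwise disjoint, so they are independent. Also, $\tau-|\mathcal H|\le8e$. Let $\mathcal B$ be the set of vectors counted in Lemma 3, so that
$$|\mathcal B|\le3(1+8qe)^2q^{e+1}.$$
Every column that vanishes on $\mathcal H$ belongs to $\mathcal B$.

Every other column lies in the support $J_i$ of exactly one $i\in\mathcal H$. Scale it so that its entry in row $i$ is $1$. Choose a *reference column* $g_i\in J_i$ of largest weight. For any other column $g\in J_i$, the difference $f=g-g_i$ is a nonzero element of $\mathcal B$.

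We claim that a given $f$ arises for at most $8e+2$ rows $i$. If $g_i$ is light, then $J_i$ consists of light columns of total weight $1$. There are at most $8e$ such $i$. For the other rows, note that the supports of $g$ and $g_i$ have equal weight. Consequently,
$$y(\operatorname{supp}f\setminus\operatorname{supp}g_i)=y(\operatorname{supp}g_i\setminus\operatorname{supp}g)\le y(\operatorname{supp}f\cap\operatorname{supp}g_i).$$
So $\operatorname{supp}g_i$ contains at least half the weight of $\operatorname{supp}f$. Heavy columns have disjoint supports, so at most two of them can do this. The claim follows.

The sets $J_i$ with more than one column therefore contain at most $2(8e+2)|\mathcal B|$ columns in total. If $J_i$ is a single column, that column has weight $1$, and every row meeting it is proportional to row $i$. Row $i$ and this column then form an isolated block of mass $1$.

Removing the isolated blocks changes $\tau$ by an integer and leaves at most $(16e+5)|\mathcal B|\le n$ columns. If nothing is left, $\tau$ is an integer. Otherwise, apply Lemma 2 with $\eta=0$. ∎

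*Proof of the converse in Theorem 1:* Lemma 1 gives a $0$-regular matrix of mass $K/D$ and rank $K/D+e\le H(\mathbf A)/L$. By Lemma 4,
$$\log(d+2)=O_q\big((e+1)^4q^e\big).$$
Hence either $e>\lambda(d)$, or $e\ge\lambda(d)-4\log_q(\lambda(d)+1)-O_q(1)$. ∎

*Proof of the converse in Theorem 2:* Let $\tau=K/D$. By [1, Lemma 3], every protocol has cost at least $K/(M+D)$. This suffices if $R$ is bounded or $\tau\ge\log R$. We may therefore assume that $R$ is large, that $\tau<\log R$, and that
$$k=\lfloor H(\mathbf A)/L\rfloor\le\Lambda\le2\log R .$$

Lemma 1 now gives an $\eta$-regular matrix with $\eta\le R^{-1/3}$. Divide its row weights by $1+\eta$, which leaves a total of at least $\tau-1$. By Lemma 3 with $\mathcal H=\emptyset$, the number $n$ of distinct columns satisfies
$$n\le3(1+q\tau)^2q^{k-\tau+2}.$$

If $n^{n+2}\le R^{1/20}$, Lemma 2 puts $\tau$ within $R^{-1/3}(\log R+3R^{1/20})\le R^{-1/4}$ of a fraction with denominator at most $R^{1/20}$. This contradicts (1). Thus $n$ is at least a constant multiple of $\log R/\log\log R$, and
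$$k\ge\tau+\lambda(R)-O_q(\log\tau+\log\log\log R)\ge\Lambda-O_q(\log\Lambda).\qquad∎$$

*Proof of Theorem 3(ii):* Suppose that $K/D\to\tau$ and that the cost is bounded along a subsequence. We show that $\tau$ is rational.

Lemma 1 gives $\eta$-regular matrices with $\eta\to0$ and rank at most a fixed $k$. Write their entries as inner products of row vectors and column vectors in $\mathbb F_q^k$. The normalized weights define a probability measure on the row vectors and another on the column vectors.

Take limits along a nonprincipal ultrafilter, and let $\mathbb F$ be the ultraproduct of the fields. We obtain finitely additive probability measures $\nu$ (rows) and $\mu$ (columns) on the internal subsets of $\mathbb F^k$. These subsets include all subspaces. Let $\rho=1-1/\tau$. The limits $u$ of row vectors form a set of $\nu$-measure $1$, and each satisfies $\mu(u^\perp)=\rho$. The same holds with rows and columns exchanged.

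For a subspace $\mathcal V$, let $\bar\mu(\mathcal V)$ be $\mu(\mathcal V)$ minus the supremum of $\mu$ over finite unions of proper subspaces of $\mathcal V$. Induction on the dimension, with inclusion-exclusion for finite unions, gives
$$\mu(\mathcal V)=\sum_{\mathcal V'\subseteq\mathcal V}\bar\mu(\mathcal V').\tag{2}$$
Call $\mathcal V$ a *$\mu$-atom* if $\bar\mu(\mathcal V)>0$. There are countably many, and their $\bar\mu$-values sum to $1$. Define $\bar\nu$ and $\nu$-atoms in the same way.

Let $\mathcal U$ be a $\nu$-atom. Take finitely many $\mu$-atoms $\mathcal V_i$ that are not orthogonal to $\mathcal U$. The set $\mathcal U\setminus\bigcup_i\mathcal V_i^\perp$ has positive $\nu$-measure, so it contains a limit $u$ of row vectors. The subspace $u^\perp$ has measure $\rho$, contains $\mathcal U^\perp$, and contains no $\mathcal V_i$. Enlarging the finite family and using (2) gives $\mu(\mathcal U^\perp)=\rho$. Symmetrically, $\nu(\mathcal V^\perp)=\rho$ for every $\mu$-atom $\mathcal V$.

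Let $\mathcal Z(\mathcal U)$ be the span of the $\mu$-atoms contained in $\mathcal U^\perp$. It has measure $\rho$. We claim that only finitely many subspaces arise in this way. Otherwise, choose $\mathcal Z_0$ of largest dimension that is contained in infinitely many distinct ones, say $\mathcal Z_1,\mathcal Z_2,\dots$. An atom not contained in $\mathcal Z_0$ lies in only finitely many $\mathcal Z_i$. By (2), $\mu(\mathcal Z_0)=\lim_i\mu(\mathcal Z_i)=\rho$. Every atom in $\mathcal Z_i$ must then lie in $\mathcal Z_0$. Thus $\mathcal Z_i=\mathcal Z_0$ for all $i$, a contradiction.

Finally, consider the zero-one array recording which $\nu$-atoms are not orthogonal to which $\mu$-atoms. It has finitely many distinct rows, and hence finitely many distinct columns. Give it the weights $\tau\bar\nu$ and $\tau\bar\mu$, and merge equal rows and equal columns. The result is a finite $0$-regular matrix of mass $\tau$. By Lemma 2, $\tau$ is rational. ∎

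### B. Achievability

We first construct $(K,D)$-codes, and then turn them into a protocol. Two elementary facts will be used repeatedly.

* The profiles with a given sum that a code realizes form a convex set.
* Real numbers with an integer sum can be randomly rounded up or down while preserving their sum and their expectations. To do so, add a common uniform number in $[0,1)$ to the partial sums and round these down.

For $x\ge2$, define
$$\kappa^*(x)\triangleq\max\{\kappa(K,D):K\le x,\ 0.1\le D/K\le0.9\}.$$

**Lemma 5.** *We have $\kappa(K,D)\le K$, and $\kappa(sK,sD)\le\kappa(K,D)$ for every integer $s\ge1$. Moreover,*
$$\kappa(K,D)\le\begin{cases}\kappa(K-D,D)+1,&K\ge2D,\\ \kappa(D,2D-K)+2,&D<K<2D.\end{cases}$$

*Proof:* For the first two bounds, use the whole space, and repeat each coordinate $s$ times.

For the other two, let $\mathbf c$ be the random codeword of the shorter code. If $K\ge2D$, use $(\mathbf 0,\mathbf 1)$ with probability $D/K$, and $(\mathbf c,\mathbf 0)$ otherwise. If $K<2D$, use $(\mathbf c,\mathbf 1)$ with probability $D/K$, and $(\mathbf 1,\mathbf 0)$ otherwise. In both cases, the weight is $D$ and the profile is $D/K$. ∎

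In particular,
$$\kappa(K,D)\le K/D+\kappa^*(\min\{K,3D\})\qquad\text{for }K\ge2D.\tag{3}$$

The next lemma is the main building block. Given an integer $m\ge2$, we use one of two choices of parameters.

* **Choice A** (any $q$): $h=\lfloor\log_qm\rfloor+1$, $g=\lfloor\log_qh\rfloor+1$, $P=q$, $G_0=q^{g+1}$, and $\gamma=h+9(q+g+1)$.
* **Choice B** ($q\ge2m$): $P=2m$, $G_0=1$, and $\gamma=7$.

In both cases, let $\theta=1-1/P$.

**Lemma 6.** *Let $G$ be a positive multiple of $G_0$, let $1\le s<2^m$, and let $\Gamma$ be a set of $6PGs$ coordinates. Suppose that $\Gamma$ contains a* ladder*, that is, disjoint cells $\Gamma_{l,t}$ of size $G2^l$ for $0\le l\le l_0\triangleq\lfloor\log s\rfloor$ and $t\in\{1,2,3\}$.*

*Then some code on $\Gamma$ of dimension at most $\gamma$ realizes $\theta+\xi$ for every real function $\xi$ that is constant on each cell, vanishes outside the cells, sums to zero, and satisfies $\|\xi\|_\infty\le1/(22mP)$.*

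*Proof:* Consider three *kinds* of pairs $(E_l,F_l)$:
$$(\Gamma_{l,1},\Gamma_{l,2}),\qquad(\Gamma_{l,2},\Gamma_{l,3}),\qquad(\Gamma_{l,1}\cup\Gamma_{l,2},\ \Gamma_{l+1,3}).$$
In the third kind, $l<l_0$. Within one kind, all the sets are disjoint, and $|E_l|=|F_l|$.

We first express $\xi$ through the functions $1_{E_l}-1_{F_l}$. Let $\sigma_l$ be the sum of the three values of $\xi$ at level $l$. Put $f_{-1}=0$ and $f_l=(\sigma_l+f_{l-1})/2$. Then $|f_l|\le3\|\xi\|_\infty$. Also $f_{l_0}=0$, because $\sum_l2^l\sigma_l=0$.

Subtract from $\xi$ the functions of the third kind, with coefficients $f_l$. The three remaining values at each level sum to zero and have absolute value at most $4\|\xi\|_\infty$. They are therefore a combination of the first two kinds, with coefficients of absolute value at most $4\|\xi\|_\infty$. In total, the absolute values of the coefficients sum to at most $11m\|\xi\|_\infty\le1/(2P)$. By convexity, it suffices to realize all the profiles
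$$\theta\pm\frac1{2P}(1_{E_l}-1_{F_l})\tag{4}$$
in one code.

*Choice B.* Fix a kind. Partition $\Gamma$ into $P$ equal classes, placing the sets $E_l,F_l$ in distinct classes. This is possible because there are at most $2m$ sets, each of size at most $Gs$. Exchanging $E_l$ with $F_l$ for every $l$ gives a second partition.

For each partition, label its classes by distinct field elements, and regard the labelling as a vector. Subtracting a suitable constant gives a vector whose zero set is any chosen class. Choosing uniformly among the $2P$ classes of the two partitions gives the profile $\theta$. Now move probability $1/(2P)$ between the class containing $E_l$ in the first partition and its counterpart, containing $F_l$, in the second. The two directions of this move give (4). The three kinds use six labellings and the all-ones vector, so the dimension is at most $7$.

*Choice A.* In each cell, give the coordinates $j$ labels $(a_j,b_j)\in\mathbb F_q^g\times\mathbb F_q$, using each label equally often. Give the coordinates outside the cells equidistributed labels $b_j\in\mathbb F_q$; their number is a multiple of $q$.

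Let $p_l\in\mathbb F_q^h$ list the base-$q$ digits of $l$, least significant first. These vectors are distinct. Each difference $p_{l+1}-p_l$ is one of the $h$ vectors $(1,\dots,1,0,\dots,0)$. Put $p(j)=p_l$ for $j$ in a cell of level $l$, and $p(j)=0$ outside the cells.

Fix a kind, and let $p'_l$ be the value of $p(\cdot)$ on $F_l$. The difference $p'_l-p_l$ takes at most $h\le q^g$ values. Encode it injectively by $\chi_l\in\mathbb F_q^g$. Let $\phi_1:\mathbb F_q\to\mathbb F_q$ send $0$ to $1$ and fix all other elements. Let $\phi_0$ send $1$ to $0$ and fix all other elements.

Fix $l$, and draw $\boldsymbol\alpha\in\mathbb F_q^h$ and $\boldsymbol\omega\in\mathbb F_q$ independently and uniformly. Define
$$\mathbf c_j=\begin{cases}\langle\boldsymbol\alpha,p_i-p_l\rangle+\langle a_j,\chi_i-\chi_l\rangle+\phi_1(b_j+\boldsymbol\omega),&j\in E_i,\\ \langle\boldsymbol\alpha,p'_i-p'_l\rangle+\langle a_j,\chi_i-\chi_l\rangle+\phi_0(b_j+\boldsymbol\omega),&j\in F_i,\\ \langle\boldsymbol\alpha,p(j)\rangle+b_j+\boldsymbol\omega,&\text{otherwise.}\end{cases}$$
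Every realization of $\mathbf c$ takes all field values equally often, for the following reasons.

* On $E_i\cup F_i$ with $\chi_i\ne\chi_l$, the term involving $a_j$ is equidistributed for each value of $b_j$.
* On $E_i\cup F_i$ with $\chi_i=\chi_l$, we have $p_i-p_l=p'_i-p'_l$. The two sets receive the same shift, and the biases of $\phi_1$ and $\phi_0$ cancel.
* On each remaining cell, and outside the cells, $b_j$ is equidistributed.

Hence $\mathbf c$ has constant weight $\theta|\Gamma|$.

Outside $E_l\cup F_l$, each $\mathbf c_j$ is uniform. This is due to $\boldsymbol\alpha$ in the first two lines of the definition, and to $\boldsymbol\omega$ in the third. On $E_l$ the entry is never zero, and on $F_l$ it is zero with probability $2/q$. The profile is therefore $\theta+(1_{E_l}-1_{F_l})/q$. Exchanging $\phi_0$ and $\phi_1$ reverses the sign, and convexity gives (4).

It remains to bound the dimension. The vectors $j\mapsto\langle\alpha,p(j)\rangle$ span at most $h$ dimensions, shared by all kinds. After subtracting this vector from $\mathbf c$, consider the three regions $\bigcup_iE_i$, $\bigcup_iF_i$, and the rest. On each region, what remains is a sum of at most three terms: a function of $b_j$, a linear function of $a_j$, and the fixed function $\langle a_j,\chi_i\rangle$. These span at most $q+g+1$ dimensions per region. Three regions for each of three kinds give the total $\gamma$. ∎

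We now use a ladder to reduce the length $K$ to a power of $\log K$.

**Lemma 7.** *Let $K\le2^m$ and $1/3\le D/K\le2/3$. For either choice of parameters, put $G=200mPG_0$ and $n=6PG$. Then*
$$\kappa(K,D)\le\gamma+21\,\kappa^*(20n).$$

*Proof:* We may assume that $K\ge10n$. Let $\delta=D/K$ and $s=\lfloor K/(10n)\rfloor$.

Split each of $K$ and $D$ into $s$ integers that differ by at most one, and pair the two lists in nonincreasing order. At most three distinct pairs $(K_i,D_i)$ occur. If their multiplicities are $s_i$, then
$$(K,D)=\sum_is_i(K_i,D_i),\qquad\sum_is_i=s,\qquad10n\le K_i\le20n,\qquad|\delta K_i-D_i|<2.$$
In particular, $0.3\le D_i/K_i\le0.7$.

Arrange the coordinates into *families*, where family $i$ consists of $K_i$ *strips* of $s_i$ coordinates each. In each family, call $n$ of the strips *inner* and the others *outer*. Mark $G$ of the inner strips. The union $\Gamma$ of all inner strips has size $ns=6PGs$.

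Split the $Gs_i$ marked coordinates of family $i$ into cells $\Gamma_{l,i}$, one for each term $2^l$ in the binary expansion of $s_i$. Complete these cells to a ladder using unmarked coordinates of $\Gamma$. There is room, since the ladder has fewer than $6Gs$ coordinates.

Let $\xi$ equal
$$\xi_i\triangleq4(\delta K_i-D_i)/G$$
on the marked coordinates of family $i$, and zero elsewhere. Its sum is $4(\delta K-D)=0$, and $\|\xi\|_\infty<8/G\le1/(22mP)$.

*First profile.* On $\Gamma$, use Lemma 6 to realize $\theta+\xi$. On the outer strips of family $i$, use a $(K_i-n,\,D_i-\theta n)$-code, repeating each symbol along its strip. The density of this code lies in $[0.2,0.8]$. The resulting codewords have weight $D$.

Their profile $\pi_1$ is constant on each of the three parts of a family: marked, unmarked inner, and outer. Summing $\pi_1$ over family $i$, with one term per strip, gives $D_i+G\xi_i$.

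*Second profile.* Put $\pi_2=(4\delta-\pi_1)/3$. Its values lie in $[1/9,8/9]$. Its sum over the strips of family $i$ is
$$(4\delta K_i-D_i-G\xi_i)/3=D_i .$$
Randomly round the contributions of the three parts to this sum, preserving their total $D_i$ and their expectations. On a part with $K'$ strips and rounded contribution $D'$, use a $(K',D')$-code, again repeated along strips. Since $K'\ge G\ge200$, we have $0.1\le D'/K'\le0.9$. Each part needs at most two codes, one for each outcome of the rounding. This realizes $\pi_2$ with weight $D$.

The span of all these codes realizes $\frac14\pi_1+\frac34\pi_2=\delta$. Besides the ladder code, we have used at most $3+18$ codes, each of dimension at most $\kappa^*(20n)$. ∎

At most seven applications of Lemma 5 move any density in $[0.1,0.9]$ into $[1/3,2/3]$ without increasing the length. Indeed, each application decreases $K/D$ or $K/(K-D)$ by one. Taking $m=\lceil\log x\rceil$ in Lemma 7, we obtain
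$$\kappa^*(x)\le14+\gamma+21\,\kappa^*(C\log^3x)\qquad(x\ge4).\tag{5}$$
The constant $C$ depends only on $q$ for Choice A and is absolute for Choice B.

For Choice A and large $x$, we have $\gamma=\log_q\log x+O_q(\log\log\log x)$. Also, $21\log\log(C\log^3x)\le\frac12\log\log x$ for large $x$. Induction in (5) thus gives $\kappa^*(x)=O_q(\log\log x)$. Substituting this into the last term of (5) yields
$$\kappa^*(x)\le\lambda(x)+O_q\big(\log(2+\lambda(x))\big).\tag{6}$$

For Choice B, the map $x\mapsto C\log^3x$ decreases its argument to an absolute constant in $O(\log^*x)$ steps. The requirement $q\ge2m$ persists along the way. Hence
$$\kappa^*(x)\le2^{O(\log^*x)}\qquad\text{if }q\ge2\lceil\log x\rceil.\tag{7}$$

Next, we bring in the side information. A *template* is a code of length $K$ with a random pair $(\mathbf c,\mathbf W_0)$ such that:

* $\mathbf c$ is a codeword of weight $M+D$;
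* $\mathbf W_0$ is a $D$-subset of the support of $\mathbf c$;
* $\Pr(j\in\mathbf W_0)=D/K$ for every $j$.

For $M=0$, a template is just a $(K,D)$-code.

**Lemma 8.** *For $K\ge2(M+D)$, there is a template of dimension at most*
$$\frac K{M+D}+15+\kappa^*\Big(\min\Big\{K,\ \frac{6(M+D)}{M+1}\Big\}\Big).$$

*Proof:* Let $N=M+D$. A template of length $K-N$ extends to length $K$ with one more dimension. With probability $N/K$, use the indicator of the $N$ new coordinates and a uniform $D$-subset of them; otherwise use the old template. We may thus assume $2N\le K<3N$, at a cost of at most $K/N$ dimensions.

Let $s=\lfloor M/2\rfloor+1$. Define integers $r,N_1$ and $0\le a,b<s$ by
$$K-N=sr+a,\qquad N-a=sN_1+b,$$
and put $K_1=N_1+r$. Then
$$K=sK_1+2a+b,\qquad N=sN_1+a+b.$$
Since $a+b\le M$, we have $sN_1\ge D$, and so $N_1/K_1\ge D/K$. Moreover,
$$2N_1\le K_1\le K/s\le6N/(M+1).$$
We also have $K_1/N_1\le12$. Indeed, $K_1\le12$ if $M\ge D$, and $K/D\le6$ otherwise.

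Divide the coordinates into three parts, of sizes $sK_1$, $2a$, and $b$. On the first, use a $(K_1,N_1)$-code with every symbol repeated $s$ times. On the second, use the indicator of one of two fixed halves, chosen uniformly. On the third, use the all-ones vector. The total weight is $N$. By (3), the dimension is at most $15+\kappa^*(K_1)$.

On each nonempty part, the codeword has constant weight and a constant profile that is at least $D/K$. Multiply the three part sizes by $D/K$, and round the results randomly, independently of the codeword, preserving their sum $D$. No rounded number exceeds the weight on its part. In each part, choose that many coordinates uniformly from the support of the codeword. Their union $\mathbf W_0$ contains every coordinate with probability $D/K$. ∎

**Ladder-and-Code Protocol:** Fix a template of dimension $k$ and a basis of its code. A *monomial map* is a permutation of the coordinates followed by a nonzero scaling of each coordinate.

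*Step 1:* The user forms the vector $z$ with entries $v_i$ on $W$, entries $u_i$ on $S$, and zeros elsewhere. They draw $(c,W_0)$ from the template. They then choose $\psi$ uniformly among the monomial maps that take $c$ to $z$ and $W_0$ to $W$. The query is the image of the basis under $\psi$.

*Step 2:* The server returns the $k$ linear combinations of the messages specified by the query.

*Step 3:* The vector $z$ lies in the span of the query vectors. The user computes $\langle z,X\rangle=Z+Y$ and subtracts $Y$.

**Lemma 9.** *Ladder-and-Code is a scalar-linear IPC-CSI protocol with download cost at most $k$.*

*Proof:* Only privacy needs an argument. The monomial maps form a group that acts transitively on the possible pairs $(z,W)$, and this pair is uniformly distributed. Hence, for every value of $(\mathbf c,\mathbf W_0)$, the map $\boldsymbol\psi$ is uniform over the group. It is therefore independent of $\mathbf W_0$, and
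$$\Pr(i\in\mathbf W\mid\boldsymbol\psi=\psi)=\Pr(\psi^{-1}(i)\in\mathbf W_0)=D/K.$$
The query is a function of $\boldsymbol\psi$, so individual privacy holds. ∎

The upper bounds now follow. For Theorem 1, Lemma 5 and (3) give $\kappa(K,D)\le K/D+\kappa^*(3d)$, and we apply (6). For Theorem 2, we combine Lemma 8 with (6), noting that $6(M+D)/(M+1)\le6(R+1)$. For Theorem 3(i), we combine Lemma 8 with (7).

## V. Examples

### A. Without Side Information

**Example 1.** Let $K=8$, $D=3$, and $M=0$, and let $q$ be odd. We show that the optimal cost is $4$, although $\lceil K/D\rceil=3$. Consider the following codewords.

| Codeword | Probability |
|---|---|
| $(1,0,0,1,1,0,0,0)$ | $1/8$ |
| $(0,1,0,1,1,0,0,0)$ | $1/8$ |
| $(0,0,1,1,1,0,0,0)$ | $1/8$ |
| $(1,1,-2,0,0,0,0,0)$ | $2/8$ |
| $(0,0,0,0,0,1,1,1)$ | $3/8$ |

Every coordinate is nonzero with probability $3/8$. The fourth codeword is a combination of the first three, so the dimension is $4$.

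Suppose that dimension $3$ were possible. Then no four supports could each add a new coordinate to the preceding ones. Since the supports in use cover all eight coordinates, two distinct ones share at most one coordinate. They are not all disjoint, because $3\nmid8$.

Take two supports that share one coordinate, and let $T$ be their union. Any support not contained in $T$ must equal the complement of $T$. No third support fits inside $T$. The shared coordinate is therefore used more often than the other coordinates of $T$, which violates privacy.

**Example 2.** We illustrate the correction in Lemma 7 for two families with $s_1=5$ and $s_2=2$. The marked cells are $\Gamma_{0,1}$ and $\Gamma_{2,1}$ in the first family, and $\Gamma_{1,2}$ in the second. Since $\xi$ sums to zero, $(\xi_1,\xi_2)=(2\epsilon,-5\epsilon)$ for some $\epsilon$.

The level sums in Lemma 6 are $(\sigma_0,\sigma_1,\sigma_2)=(2\epsilon,-5\epsilon,2\epsilon)$, so $(f_0,f_1,f_2)=(\epsilon,-2\epsilon,0)$. The imbalance is passed up the ladder like a carry in binary addition, and it vanishes at the top.

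### B. With Side Information

**Example 3.** Let $K=\lfloor\frac{3+\sqrt5}2D\rfloor$ and $M=\lceil\sqrt D\rceil$, with $D$ large. Then $\lceil K/(M+D)\rceil=3$.

The quadratic irrational $(3+\sqrt5)/2$ is at distance at least a constant times $b^{-2}$ from every fraction $a/b$, so (1) holds. For fixed $q$, Theorem 2 gives the optimal cost
$$\log_q\log D+O_q(\log\log\log D)$$
with either type of side information. If $q\ge2\lceil\log K\rceil$ instead, Theorem 3 shows that the cost is at most $2^{O(\log^*D)}$ and still tends to infinity.
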